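# On the Subexponential Price of Instability in Reinforcement Learning with Analytic Dynamics and Noisy State Measurements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unstable system can multiply a model error by $L^T$ over $T$ steps, and this factor appears throughout the theory of reinforcement learning (RL) for nonlinear systems. We determine how much of it is necessary for episodic problems with real-analytic dynamics and bounded Lipschitz costs. The whole state is measured with Gaussian noise, and the initial state and any disturbances are known or revealed. No stability, controllability or convexity is assumed.

For a known model class with $p\ge2$ unknown parameters and $L>1$, the worst-case number of rollouts needed to find a globally near-optimal policy is $\exp(\Theta(\sqrt{pT\log L}))$ as $T\to\infty$. The upper bound is attained by optimistic least squares, which need not be computationally efficient. If the unknown term is an arbitrary periodic analytic function of bounded norm in fixed dimension, the worst-case number is $\exp(\Theta(T/\log T))$. Under any finite order of smoothness, exponentially many rollouts can be necessary.

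## 1 INTRODUCTION

In an unstable system, a small change in the policy or the dynamics grows exponentially along the trajectory. The paper *On the Fast Convergence of Unstable Reinforcement Learning Problems* (Anonymous, 2023) shows how this slows down policy gradient, and proposes to optimize the logarithm of the cost. Its analysis assumes a value function of the form $\sum_k d_k\sum_{t\le T}\phi_k(\theta)^t$, with smooth and locally strongly convex $\phi_k$. Under this assumption, the inverse step size and the gradient variance become polynomial in the horizon $T$.

A nonlinear system need not have this structure. Already for quadratic dynamics, the final state can have degree exponential in $T$ in the parameters. This leaves a basic question:

*Can some method learn every smooth unstable problem from polynomially many rollouts, or is an exponential dependence on the horizon unavoidable?*

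For analytic dynamics with noisy state measurements, we show that neither is true. All results concern the protocol of Section 3.1, which has no hidden process noise. Our contributions are:

- **An upper bound.** With $p$ unknown parameters and one-step expansion at most $L$, optimistic least squares has regret $\sqrt K\exp(O(pT\log L/\log K))$ over $K$ episodes, up to factors polynomial in $T\log K$ for fixed $p$ and fixed analyticity constants. It therefore needs $\exp(O(\sqrt{pT\log L}))$ rollouts, up to such factors.
- **A matching lower bound.** For $p\ge2$, $L>1$ and long horizons, both exponents are optimal up to absolute constants. A single time-invariant system with four states already needs $e^{\Omega(\sqrt T)}$ rollouts, from initial states that depend on $T$.
- **The nonparametric rate.** For an unknown periodic analytic term in fixed dimension, the worst-case rate is $\exp(\Theta(T/\log T))$.
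- **The role of analyticity.** Bounds on finitely many derivatives do not give a subexponential rate.

The main tool replaces the assumed polynomial structure by a proved one. Consider the models whose trajectories stay within a small distance $\delta$ of the true trajectory. On this set, however irregular, the state is locally close to a polynomial in the model parameters, of degree roughly $L^{O(T/\log(1/\delta))}$. Enforcing accuracy $\delta$ costs about $\delta^{-2}$ rollouts per coefficient. The two effects balance when $\log(1/\delta)$ is of order $\sqrt{pT\log L}$.

## 2 RELATED WORK

**Exponential dependence on the horizon.** The regret bound of Osband & Van Roy (2014) involves the Lipschitz constant of the value function, which can be of order $L^T$. Exponential factors are explicit in Curi et al. (2020) and Treven et al. (2023), whose noise models differ from ours. They also arise in policy gradient estimation (Bastani, 2020) and in nonlinear system identification (Ribeiro et al., 2020).

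**Polynomial guarantees.** Kakade et al. (2020) obtain regret polynomial in the horizon, with exact state observations and nondegenerate Gaussian process noise. The closest protocol to ours is that of Pfrommer et al. (2023), who consider deterministic dynamics with measurement noise. They obtain polynomial sample complexity for approximate stationary points by learning gains that stabilize the linearized dynamics. We ask for global optimality and make no such stabilizability assumption. We know of no earlier subexponential bound in this generality. Exponential lower bounds are known for general partial observations (Krishnamurthy et al., 2016) and, in the state dimension, for linear systems (Tsiamis et al., 2022).

**Borrowed ideas.** The algorithm and the reduction of regret to "independent sequences" are due to Russo & Van Roy (2013). Rewards of the form $\langle\theta,w\rangle^D$ are known hard instances for bandits (Huang et al., 2021; Rajaraman et al., 2024). The principle that nearby orbits of a smooth map have low complexity goes back to Yomdin (1987). Quantitative versions for analytic maps use semialgebraic reparametrization (Burguet et al., 2015; Binyamini & Novikov, 2019). Our Lemma B.1 follows that principle, but approximates in the original coordinates, which is what the statistical argument needs. The alternation of squaring and expansion in our lower bounds imitates the return map near a homoclinic tangency.

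## 3 THE PRICE OF INSTABILITY

Norms are Euclidean or operator norms, and $\mathbb B^p$ is the closed unit ball of $\mathbb R^p$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

### 3.1 Problem formulation

Fix $T\ge2$. A policy is an element $\theta$ of an arbitrary set $\Theta$. A *scenario* $s$, drawn from a known distribution, contains the initial state and any disturbances or exploration noise. Write $a=(s,\theta)$. The closed loop is
$$x_0=x_0(s),\qquad x_{t+1}=F_t^a(x_t,w)\in\mathbb R^n. \tag{1}$$
The maps $F_t^a$ are known. The true parameter $w_*$ is an unknown point of a known convex set $W\subseteq\mathbb B^p$. All dependence on $s$ is measurable.

Let $\mathbf x(a,w)=(x_1,\dots,x_T)$. For a known cost $c^a$, define
$$V_T(\theta,w)=\mathbb E_s\,c^a(\mathbf x(a,w)),\qquad V_T^*(w)=\inf_\theta V_T(\theta,w).$$

In episode $l$, the learner chooses $\theta_l$. An independent scenario $s_l$ is drawn and revealed. With $a_l=(s_l,\theta_l)$, the learner observes
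$$\mathbf y_l=\mathbf x(a_l,w_*)+\xi_l,\qquad \xi_l\sim N(0,I_{nT})\ \text{independently}.$$
Any other fixed positive noise level reduces to this one by rescaling the state and the cost. The regret is
$$R_K=\mathbb E\sum_{l=1}^K\big[V_T(\theta_l,w_*)-V_T^*(w_*)\big].$$
The *rollout complexity* $K_\epsilon$ is the least number of episodes after which some learner outputs a policy with expected suboptimality at most $\epsilon$, for every value of the unknown.

**Assumption 3.1 (Analytic dynamics).** There are constants $M\ge L\ge1$ and a convex set $X\subseteq\mathbb R^n$ containing all trajectories of (1), such that for every $a$ and $t$:

1. $\|\partial_xF_t^a\|\le L$ on $X\times W$.
2. $F_t^a$ is real at real points and holomorphic on a neighborhood of
$$\{(x+h,w+v):\ x\in X,\ w\in W,\ h\in\mathbb C^n,\ v\in\mathbb C^p,\ \|h\|,\|v\|\le 1/M\}.$$
On this set, $\|\partial_xF_t^a\|\le M$ and $\|\partial_wF_t^a\|\le ML^T$.

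**Assumption 3.2 (Cost).** Each $c^a:\mathbb R^{nT}\to[0,1]$ is $1$-Lipschitz.

No regularity in $\theta$ is required. The factor $L^T$ in Assumption 3.1 admits linear systems whose states grow exponentially. For these, the logarithmic mapping gives an admissible cost after division by $O(T)$; see Appendix A.

### 3.2 Upper bound

**Algorithm 1 (Optimistic least squares).** Let $W'\subseteq W$ be a minimal net of radius $(K^2T^2ML^{2T})^{-1}$, and let $\gamma=4\log(K|W'|)$. In episode $l=1,\dots,K$:

1. Compute $\mathcal L_l(w)=\sum_{i<l}\|\mathbf y_i-\mathbf x(a_i,w)\|^2$ and set $W_l=\{w\in W':\mathcal L_l(w)\le\min_{W'}\mathcal L_l+\gamma\}$.
2. Choose $w_l\in W_l$ minimizing $V_T^*$.
3. Run a policy $\theta_l$ with $V_T(\theta_l,w_l)\le V_T^*(w_l)+1/K$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for every $K\ge16$, Algorithm 1 satisfies*
$$R_K\le (CMT\log K)^{8p}\,\exp\!\Big(\frac{12\,pT\log L}{\log K}\Big)\sqrt K. \tag{2}$$
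*Consequently, for $0<\epsilon<1$,*
$$K_\epsilon\le \epsilon^{-2}\,\big(2pMT\log(3/\epsilon)\big)^{Cp}\,\exp\!\big(C\sqrt{pT\log L}\big). \tag{3}$$

Neither the state dimension nor the size of the policy class appears. When $L=1$ and $p,M$ are fixed, the bound is polynomial in $T$.

### 3.3 Lower bounds

**Theorem 3.4.** *Let $p\ge2$ and $L>1$. Consider problems with a scalar state that satisfy Assumptions 3.1 and 3.2 with $M=\max\{3,L\}$.*

*(a) Suppose $K\ge\max\{T,L,8\}$ and $T\log L\ge C\log(2p)\log K$. On some such problem, every learner has, for some $w_*$,*
$$R_K\ge\frac1{32}\min\Big\{K,\ \exp\!\Big(\frac{pT\log L}{100\log K}\Big)\sqrt{K/T}\Big\}. \tag{4}$$

*(b) For $T\ge T_0(p,L)$, some such problem has $K_{1/10}\ge\exp\big(\tfrac1{10}\sqrt{pT\log L}\big)$.*

Thus, for fixed $p\ge2$, $L>1$ and $M\ge\max\{3,L\}$, and all large $T$, the worst case satisfies
$$c\sqrt{pT\log L}\ \le\ \log K_{1/10}\ \le\ C\sqrt{pT\log L}.$$

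The examples in Theorem 3.4 are time-varying. The next result shows that this is not essential.

**Theorem 3.5.** *Fix $p\ge2$. Consider the time-invariant system with state $(z,\tau,\nu,q)$, action $u\in\mathbb B^p$ and unknown $w\in\mathbb B^p$:*
$$z^+=64z\sin^2\tau+z^2+q\langle u,w\rangle^2,\qquad \tau^+=\tau+\nu,\qquad \nu^+=\nu,\qquad q^+=0. \tag{5}$$
*The policy selects the first action, since later actions have no effect. The cost is $1-z_T$, clipped to $[0,1]$. For every $T\ge T_0(p)$ there is a known initial state such that Assumptions 3.1 and 3.2 hold with absolute constants $L,M$, and $K_{1/10}\ge\exp(\tfrac1{10}\sqrt{pT})$.*

*Remark 3.6.* These bounds apply to every method that learns from the measured rollouts. They cover policy gradient with any cost mapping, normalization or pre-processing, provided its gradients are estimated from those rollouts. They do not cover an oracle that returns exact costs or exact gradients of the true system.

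### 3.4 Other model classes

We next remove the parametric assumption. Let
$$x_{t+1}=f_t(x_t,u_t)+g(x_t,u_t),\qquad u_t=\pi_t^a(x_t)\in\mathbb R^{n_u},\qquad d=n+n_u. \tag{6}$$
The *unit strip* is the set of complex points whose coordinates all have imaginary part in $[-1,1]$.

**Assumption 3.7.** The maps $f_t$, $\pi_t^a$ and $g$ extend holomorphically to their unit strips. The maps $f_t$ and $\pi_t^a$ are known, and their Jacobians have norm at most $M_0$ there. The map $g$ is unknown, is $2\pi$-periodic in each variable, and satisfies $\|g\|\le1$ on its strip.

**Theorem 3.8.** *(a) Under Assumptions 3.2 and 3.7, for fixed $\epsilon>0$ and $T\ge T_0(d,M_0,\epsilon)$,*
$$K_\epsilon\le\exp\big(C(d,M_0)\,T/\log T\big).$$
*(b) For all large $T$ there is such a problem, with $n=2$, $n_u=1$, an absolute constant $M_0$ and a class of open-loop policies, for which $K_{1/10}\ge\exp(cT/\log T)$.*

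Finally, analyticity cannot be replaced by finite smoothness.

**Proposition 3.9.** *Fix $p\ge2$, $L>1$ and an integer $j\ge1$. For all large $T$, there is a scalar problem of the form (1) that satisfies Assumption 3.2 and part 1 of Assumption 3.1, has derivatives of orders $1,\dots,j$ bounded independently of $T$, and has*
$$K_{1/10}\ge\exp\Big(\frac{pT\log L}{5(j+1)}\Big).$$

## 4 CONCLUSION

For the analytic classes studied here, the worst-case statistical price of instability is superpolynomial but subexponential in the horizon. We determined its exponent up to constant factors.

The results count rollouts only. Algorithm 1 enumerates an exponentially large net and assumes that planning in a given model can be done. We leave open whether the same rates hold with hidden process noise.

---

## ORGANIZATION OF APPENDIX

- Appendix A checks the assumptions on examples.
- Appendix B proves the polynomial approximation lemma.
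- Appendix C proves the upper bounds.
- Appendix D proves the lower bounds.

## A EXAMPLES ON THE ASSUMPTIONS

**Unstable LQR.** Let $F_t^a(x,w)=(A+B\theta)x$, where $w$ lists the entries of $(A,B)$ divided by a known bound. Suppose the gains $\theta$ and the initial states are bounded, and let $L\ge1$ bound $\|A+B\theta\|$. Assumption 3.1 holds with $X$ a ball of radius $O(L^T)$ and $M$ independent of $T$.

For bounded matrices $Q_\theta\succeq0$, the log-mapped cost $\log(1+\sum_tx_t^\top Q_\theta x_t)$ is $\|Q_\theta\|^{1/2}$-Lipschitz and is $O(T)$ on $X^T$. Dividing it by $O(T)$ and capping it at $1$ gives Assumption 3.2.

**Pendulum.** Let $\varphi^+=\varphi+h\psi$ and $\psi^+=\psi+h(w_1\sin\varphi+w_2u)$. Suppose the bounded torque $u$ is produced by a fixed tanh architecture with bounded weights. Assumption 3.1 holds with $X=\mathbb R^2$.

**Nonsmooth feedback.** Suppose the scenario is just the initial state. Let $\Theta$ consist of all measurable maps from initial states to admissible action sequences. Assumption 3.1 then concerns only the plant. Every feedback law generates such a map, so $V_T^*$ is the optimum over all feedback laws, smooth or not.

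## B POLYNOMIAL APPROXIMATION NEAR A TRAJECTORY

Fix $w_*\in W$ and write
$$e_t(a,w)=x_t(a,w)-x_t(a,w_*),\qquad \mathbf e=(e_1,\dots,e_T).$$
For real numbers $1\le\beta\le\alpha$, set
$$\kappa=\frac1{16M^2T},\qquad \delta=\kappa2^{-\alpha},\qquad r=\kappa e^{-\beta},\qquad b=\frac\alpha\beta,\qquad \omega(D)=\Big(1+\frac Db\Big)^{-\alpha}. \tag{7}$$
A *cell* is a set $U=\{w\in W:\|w-w_0\|\le r\}$ with $w_0\in W$. It need not contain $w_*$.

**Lemma B.1.** *Suppose Assumption 3.1 holds. Fix $a$ and a cell $U$, and let*
$$S_t=\{w\in U:\ \|e_i(a,w)\|\le\delta\ \text{ for all } i<t\}.$$
*For every $t\le T$ and every integer $D\ge1$, there is a polynomial map $P_{t,D}:\mathbb R^p\to\mathbb R^n$ of degree at most $D$ such that*
$$\sup_{S_t}\|e_t-P_{t,D}\|\le\tfrac12L^{2T}\omega(D),\qquad \sup_U\|P_{t,D}\|\le(5ML)^{TD}.$$

The proof tracks all degrees at once. A term of order $k$ must use an approximation of degree about $D/k$, which costs a factor $k^\alpha$ in accuracy. The factor $\delta^{k-1}$ in its Lipschitz constant pays for this loss.

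*Proof.* Define
$$E_0=\delta,\qquad E_{t+1}=\Big(L+\frac1{4T}\Big)E_t+\frac{L^T}{4T},\qquad \Gamma_t=L^T(5M)^t.$$
For $t\le T$ we have $\delta\le E_t\le e^{1/4}L^T(\delta+L^T/4)\le L^{2T}/2$. We construct $P_{t,D}$ for all $D\ge0$ by induction on $t$, so that
$$\sup_{S_t}\|e_t-P_{t,D}\|\le E_t\,\omega(D)\quad(D\ge0),\qquad \sup_U\|P_{t,D}\|\le\Gamma_t^D\quad(D\ge1). \tag{8}$$
Since $e_0=0$, take $P_{0,D}=0$. Assume (8) holds at time $t<T$.

*Step 1: expansion.* Let $\bar x_t=x_t(a,w_*)$ and $v=w-w_0$. Expand
$$G(h,v):=F_t^a(\bar x_t+h,w_0+v)-\bar x_{t+1}=\sum_{k,j\ge0}G_{kj}(h,v),$$
where $G_{kj}$ is homogeneous of degree $k$ in $h$ and degree $j$ in $v$. Then $e_{t+1}=G(e_t,v)$, and the series converges at $(e_t,v)$ for $w\in S_{t+1}$.

Cauchy's estimate for $(\lambda,\mu)\mapsto(\partial_hG)(\lambda h,\mu v)$, followed by Euler's identity, gives for $k\ge1$ and all $h,v$
$$\|\partial_hG_{kj}(h,v)\|\le M(M\|h\|)^{k-1}(M\|v\|)^j,\qquad \|G_{kj}(h,v)\|\le(M\|h\|)^k(M\|v\|)^j. \tag{9}$$
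The same argument for $\partial_vG$ gives $\|G_{0j}(v)\|\le L^T(M\|v\|)^j$ for $j\ge1$. The linear map $G_{10}$ has norm at most $L$. Convexity of $W$ gives $\|G_{00}\|\le2ML^T$.

*Step 2: construction.* Let $Q_D=P_{t,D}$ if $E_t\omega(D)<\delta$, and $Q_D=0$ otherwise. In particular, $Q_0=0$. On $S_{t+1}$ we have $\|e_t\|\le\delta$, so
$$\|e_t-Q_D\|\le E_t\omega(D),\qquad\|Q_D\|\le2\delta. \tag{10}$$
Put $D_{kj}=\lfloor(D-j)/k\rfloor$ and define
$$P_{t+1,D}=\sum_{j=0}^D\Big[G_{0j}(v)+\sum_{k\ge1}G_{kj}(Q_{D_{kj}},v)\Big].$$
Terms with $k>D-j$ vanish. Every other term has degree at most $D$.

*Step 3: error on $S_{t+1}$.* The omitted terms, those with $j>D$, have total norm at most
$$\sum_{j>D}(Mr)^j\Big(L^T+\sum_{k\ge1}(M\delta)^k\Big)\le4L^T(Mr)^{D+1}\le4M\kappa L^Te^{-\beta D}\le\frac{L^T}{4T}\,\omega(D).$$

Now let $j\le D$ and $k\ge1$. Since $b\ge1$,
$$D+b\le kD_{kj}+k-1+j+b\le k(D_{kj}+b)(1+j/b).$$
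Using $k\le2^{k-1}$, we obtain
$$\omega(D_{kj})\le2^{\alpha(k-1)}e^{\beta j}\,\omega(D).$$
Together with (9) and (10), this gives
$$\begin{aligned}\|G_{kj}(e_t,v)-G_{kj}(Q_{D_{kj}},v)\|&\le M(2M\delta)^{k-1}(Mr)^j\,E_t\,\omega(D_{kj})\\&\le M(2M\kappa)^{k-1}(M\kappa)^j\,E_t\,\omega(D).\end{aligned}$$
For $(k,j)=(1,0)$ we use the better bound $LE_t\omega(D)$. Because $M\kappa\le1/16$, the coefficients of the remaining terms sum to at most
$$M\Big[\frac1{(1-2M\kappa)(1-M\kappa)}-1\Big]\le4M^2\kappa=\frac1{4T}.$$
The total error is therefore at most $E_{t+1}\omega(D)$.

*Step 4: size on $U$.* We have $\|Q_{D'}\|\le\Gamma_t^{D'}$ on $U$ for all $D'\ge0$. For $D\ge1$, the bounds of Step 1 give
$$\|P_{t+1,D}\|\le3ML^T+2D(M\Gamma_t)^D\le(3+2D)(M\Gamma_t)^D\le\Gamma_{t+1}^D.$$
This proves (8) at time $t+1$. □

## C PROOFS OF THE UPPER BOUNDS

Let $K\ge16$. In (7), take $\alpha=\frac14\log_2K$ and any $\beta\in[1,\alpha]$, so that $\delta=\kappa K^{-1/4}$. Let $\mathcal N$ be the least number of cells covering $W$, and put
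$$D=\big\lceil16\,b\,L^{2T/\alpha}\big\rceil,\qquad J_*=28\,T^2D\,\mathcal N\binom{D+p}{p}\log(5MLK). \tag{11}$$
With this degree, the error in Lemma B.1 is at most $\frac12 16^{-\alpha}=1/(2K)$. We also have
$$L^{2T/\alpha}\le\exp(6T\log L/\log K). \tag{12}$$

Call a sequence of pairs $(a_l,w_l)$ *$\epsilon$-independent* if, for every $l$,
$$\max_t\|e_t(a_l,w_l)\|>\epsilon\qquad\text{and}\qquad\sum_{i<l}\|\mathbf e(a_i,w_l)\|^2\le\epsilon^2.$$

**Lemma C.1.** *Suppose Assumption 3.1 holds and $K^{-1/2}\le\epsilon\le\delta$. An $\epsilon$-independent sequence with at most $K$ terms has at most $J_*$ terms.*

*Proof.* Group the indices by a cell containing $w_l$ and by the first time $t$ at which $\|e_t(a_l,w_l)\|>\epsilon$. There are at most $T\mathcal N$ groups, and each is $\epsilon$-independent. Fix one group, with cell $U$ and time $t$, and number its indices $1,\dots,J$ in order.

Let $P_i$ be the polynomial of Lemma B.1 for $(a_i,U,t,D)$. Define the scalar polynomial
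$$q_i(w)=\Big\langle\frac{e_t(a_i,w_i)}{\|e_t(a_i,w_i)\|},\,P_i(w)\Big\rangle.$$
For $i\le l$, the point $w_l$ lies in the set $S_t$ associated with $a_i$. For $i<l$ this follows from independence, and for $i=l$ from the choice of $t$. Since $1/(2K)\le\epsilon/(2\sqrt K)$,
$$q_l(w_l)\ge\frac\epsilon2,\qquad\Big(\sum_{i<l}q_i(w_l)^2\Big)^{1/2}\le\frac{3\epsilon}2.$$

Let $\mathbf q_i=(q_i(w_1),\dots,q_i(w_J))^\top$ and $\Sigma_l=\epsilon^2I_J+\sum_{i<l}\mathbf q_i\mathbf q_i^\top$. By Cauchy–Schwarz,
$$\frac{\epsilon^2}4\le q_l(w_l)^2\le(\Sigma_l)_{ll}\;\mathbf q_l^\top\Sigma_l^{-1}\mathbf q_l\le\frac{13\epsilon^2}4\,\mathbf q_l^\top\Sigma_l^{-1}\mathbf q_l.$$
Hence $\det\Sigma_{l+1}\ge\frac{14}{13}\det\Sigma_l$.

The vectors $\mathbf q_i$ span a space of dimension at most $\binom{D+p}p$. Their entries are bounded by $H=(5ML)^{TD}$. Therefore
$$\Big(\frac{14}{13}\Big)^J\le\frac{\det\Sigma_{J+1}}{\det\Sigma_1}\le(1+K^3H^2)^{\binom{D+p}p}.$$
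Use $\log(14/13)\ge1/14$ and $\log(1+K^3H^2)\le2TD\log(5MLK)$, and sum over the groups. □

**Lemma C.2.** *Suppose Assumptions 3.1 and 3.2 hold. Let the data come from any system whose trajectories $\mathbf x_*(a)$ satisfy $\sup_a\|\mathbf x_*(a)-\mathbf x(a,w)\|\le K^{-2}$ for some $w\in W$. The regret of Algorithm 1 on that system satisfies*
$$R_K\le C\,pM^4T^6\log^2(5MLK)\;D\,\mathcal N\binom{D+p}p\sqrt K. \tag{13}$$

*Proof. Step 1: reduction to the net.* Convexity of $X$ and $W$ gives
$$\|\mathbf x(a,w)-\mathbf x(a,w')\|\le T^2ML^{2T}\|w-w'\|.$$
So some $w'\in W'$ has all its trajectories within $2K^{-2}$ of the true ones.

The laws of the whole interaction under the two systems have Kullback–Leibler divergence at most $2K^{-3}$. By Pinsker's inequality, their total variation distance is at most $K^{-3/2}$. Their value functions differ by at most $2K^{-2}$. The two regrets therefore differ by at most $K^{-1/2}+4/K\le1$.

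We may thus assume that the data come from some $w_*\in W'$. The volume bound on nets gives $\gamma\le CpT\log(5MLK)$.

*Step 2: confidence sets.* For $w\in W'$, the process
$$Z_l(w)=\exp\Big(\frac12\sum_{i<l}\langle\xi_i,\mathbf e(a_i,w)\rangle-\frac18\sum_{i<l}\|\mathbf e(a_i,w)\|^2\Big)$$
is a nonnegative martingale of mean one, and
$$\mathcal L_l(w)-\mathcal L_l(w_*)=\frac12\sum_{i<l}\|\mathbf e(a_i,w)\|^2-4\log Z_l(w).$$
By Ville's inequality and a union bound, with probability at least $1-1/K$ we have $4\log Z_l(w)\le\gamma$ for all $l$ and all $w\in W'$. On this event, for every $l$,
$$w_*\in W_l,\qquad\sum_{i<l}\|\mathbf e(a_i,w_l)\|^2\le4\gamma. \tag{14}$$

*Step 3: counting large errors.* Assume (14). Let $n(\epsilon)$ be the number of episodes with $\max_t\|e_t(a_l,w_l)\|>\epsilon$. We claim that
$$n(\epsilon)\le5\gamma J_*/\epsilon^2\qquad(0<\epsilon\le\delta).$$
This is trivial when $\epsilon<K^{-1/2}$. Otherwise, distribute these episodes, in order, among $\lceil4\gamma/\epsilon^2\rceil$ lists. Put episode $l$ in a list whose current members $i$ satisfy $\sum_i\|\mathbf e(a_i,w_l)\|^2\le\epsilon^2$. Such a list exists by (14). Every list is $\epsilon$-independent, so Lemma C.1 proves the claim.

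Since $n(\epsilon)$ is nonincreasing and at most $K$,
$$\begin{aligned}\sum_l\min\{1,\|\mathbf e(a_l,w_l)\|\}&\le\sqrt T\int_0^1n(\epsilon)\,d\epsilon\\&\le\sqrt T\Big(2\sqrt{5\gamma J_*K}+\frac{5\gamma J_*}{\delta^2}\Big)\le\frac{10\sqrt T\,\gamma J_*}{\kappa^2}\sqrt K.\end{aligned}\tag{15}$$

*Step 4: optimism.* If $w_*\in W_l$, then $V_T(\theta_l,w_l)\le V_T^*(w_*)+1/K$. The scenario $s_l$ is independent of the past, so Assumption 3.2 gives
$$V_T(\theta_l,w_*)-V_T^*(w_*)\le\mathbb E\big[\min\{1,\|\mathbf e(a_l,w_l)\|\}\mid\text{past}\big]+\frac1K+\mathbf 1\{w_*\notin W_l\}.$$
Sum over $l$ and take expectations. The event (14) fails with probability at most $1/K$, so $R_K$ is at most the right side of (15) plus $3$. Substituting $\gamma$, $J_*$ and $\kappa$ gives (13). □

**Theorem 3.3 (Restated).** *Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies (2) for $K\ge16$, and (3) holds.*

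*Proof.* Take $\beta=1$. Then $\mathcal N\le(3/r)^p\le(CM^2T)^p$. By (11) and (12),
$$D\binom{D+p}p\le(D+1)^{2p}\le(18\alpha)^{2p}\exp\Big(\frac{12pT\log L}{\log K}\Big).$$
Substituting in (13) and using $L\le M$ gives (2).

For (3), output one of $\theta_1,\dots,\theta_K$ uniformly at random. Its expected suboptimality is $R_K/K$. Put $Y=2pMT\log(3/\epsilon)$ and
$$K=\big\lceil\epsilon^{-2}\,Y^{C_1p}\exp\big(C_1\sqrt{pT\log L}\big)\big\rceil.$$
Then $\sqrt{pT\log L}\le\log K\le CC_1Y^2$. The factor multiplying $\sqrt K$ in (2) is thus at most $(CC_1Y^3)^{8p}\exp(12\sqrt{pT\log L})$. For a large absolute constant $C_1$, this is at most $\epsilon\sqrt K$. □

**Theorem 3.8(a) (Restated).** *Under Assumptions 3.2 and 3.7, $K_\epsilon\le\exp(C(d,M_0)\,T/\log T)$ for fixed $\epsilon$ and all large $T$.*

*Proof.* Constants in this proof may depend on $d$ and $M_0$.

*Step 1: a parametric approximation.* Expand $g=\sum_ig_i\varphi_i$ in the real Fourier basis. Each $\varphi_i$ is a coordinate vector times a sine or cosine, whose frequency vector has $\ell_1$ norm $k_i$. Shifting the contour of integration gives $|g_i|\le2e^{-k_i}$.

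Keep the indices with $k_i\le N$, and define
$$g_w=C_1\sum_iw_ie^{-k_i/2}\varphi_i,\qquad W=\{w:|w_i|\le2e^{-k_i/2}/C_1\}.$$
Choose $C_1$, independent of $N$, so that $W$ lies in the unit ball. The truncation of $g$ equals $g_w$ for some $w\in W$. It differs from $g$ by at most $Ce^{-N/2}$ on $\mathbb R^d$.

For complex $\|w\|\le2$, the first derivatives of $g_w$ in all variables, including $w$, are bounded on the strip of half-width $1/4$, uniformly in $N$. The truncated class therefore satisfies Assumption 3.1 with $X=\mathbb R^n$ and constants $L=M$ independent of $N$ and $T$.

The true and truncated trajectories differ by at most $CT^2L^Te^{-N/2}$. When $\log K\le T$, the choice $N=\lceil CT\rceil$ makes this at most $K^{-2}$. Hence Lemma C.2 applies with $p\le CT^d$.

*Step 2: choice of scales.* To cover $W$ at radius $r$, set the coordinates with $k_i>C\log(1/r)$ to zero and cover the remaining ones. This gives $\log\mathcal N\le C\log^{d+1}(1/r)$.

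Let $\sigma=1/(d+2)$, $\beta=T^\sigma$ and $K=\lceil\exp(C_2T/\log T)\rceil$. For large $T$ we have $1\le\beta\le\alpha\le\log K\le T$. By (12), we can fix $C_2$ so that $L^{2T/\alpha}\le T^{\sigma/2}$. Then
$$\log\mathcal N\le CT^{1-\sigma},\qquad D\le17\,T^{1-\sigma/2},\qquad\log\binom{D+p}p\le D\log(p+1)\le CT^{1-\sigma/2}\log T.$$
The logarithm of the factor multiplying $\sqrt K$ in (13) is therefore $o(T/\log T)$. Thus $R_K/K\le K^{-1/2+o(1)}\le\epsilon$ for large $T$. □

## D PROOFS OF THE LOWER BOUNDS

In all examples, $\Theta=\mathbb B^p$ and the scenario is deterministic. Only one state coordinate, $z$, depends on $w$. The cost is $1-z_T$, clipped to $[0,1]$.

If $w$ is uniform on the unit sphere of $\mathbb R^p$ and $\|\theta\|\le1$, the formula for the moments of the sphere gives
$$\mathbb E\langle\theta,w\rangle^{2D}\le\frac1A,\qquad A=\prod_{i=0}^{D-1}\frac{p+2i}{1+2i}.$$
For $p\ge2$, the $i$th factor is at least $1+\frac p{4(i+1)}\ge\big(1+\frac p{i+1}\big)^{1/4}$. Hence
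$$A\ge\binom{D+p}p^{1/4}\ge\Big(1+\frac Dp\Big)^{p/4}. \tag{16}$$

**Lemma D.1.** *Let $0<\epsilon\le1/2$ and $\delta\ge0$. Suppose that, for all $\theta\in\mathbb B^p$ and all unit vectors $w$,*
$$|z_t|\le\delta+\epsilon|\langle\theta,w\rangle|^D\quad(t\le T),\qquad|z_T|\le\epsilon|\langle\theta,w\rangle|^D,$$
*and that $z_T\ge\epsilon/2$ when $\theta=w$. Suppose also that*
$$A\ge64,\qquad64KT\delta^2\le1,\qquad64KT\epsilon^2\le A.$$
*Then, for $w$ uniform on the sphere, every policy $\hat\theta$ computed from at most $K$ episodes has expected suboptimality at least $\epsilon/4$. In particular, every learner has $R_K\ge K\epsilon/4$ for some $w_*$.*

*Proof.* Let $\mathbb P_w$ be the law of the interaction. Let $\mathbb P_0$ be its law when all $z_t$ are replaced by zero, which does not depend on $w$. By the chain rule, with $\mathbb E$ denoting the average over $w$,
$$\mathbb E\,\mathrm{KL}(\mathbb P_0\|\mathbb P_w)=\frac12\,\mathbb E\,\mathbb E_{\mathbb P_0}\sum_{l,t}z_t(\theta_l,w)^2\le KT\Big(\delta^2+\frac{\epsilon^2}A\Big)\le\frac1{32}.$$
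By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

Under $\mathbb P_0$, the policy $\hat\theta$ is independent of $w$, so the mean of $|z_T(\hat\theta,w)|$ is at most $\epsilon/\sqrt A\le\epsilon/8$. Since $|z_T|\le\epsilon$, its mean under the true law is at most $\epsilon/4$. The policy $\theta=w$ attains at least $\epsilon/2$, which proves the first claim. Applying it to each $\theta_l$ proves the second. □

**Theorem 3.4 (Restated).** *For $p\ge2$ and $L>1$, scalar problems attain (4) under the conditions of part (a), and attain $K_{1/10}\ge\exp(\frac1{10}\sqrt{pT\log L})$ for large $T$.*

*Proof.* (a) Let $W=\mathbb B^p$ and set
$$m=\Big\lceil\frac{\log(8\sqrt{KT})}{\log L}\Big\rceil,\quad\delta=L^{-m},\quad k=\Big\lfloor\frac T{m+1}\Big\rfloor-1,\quad D=2^k,\quad\epsilon=\min\Big\{\frac12,\frac18\sqrt{\frac A{KT}}\Big\}.$$
Starting from $z_0=0$, the dynamics have three stages.

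1. Set $z_1=\delta\langle\theta,w\rangle$.
2. Run $k$ rounds. Each consists of one step $z\mapsto z^2$ followed by $m$ steps $z\mapsto Lz$.
3. At least $m$ steps remain. In each, multiply by the same factor in $(0,L]$, chosen so that the product of these factors is $\epsilon/\delta$.

A round maps $\delta y$ to $\delta y^2$. So $|z_t|\le\delta$ in the first two stages, and $z_T=\epsilon\langle\theta,w\rangle^D$. The trajectory conditions of Lemma D.1 follow. Assumption 3.1 holds with $X=[-\frac12,\frac12]$ and $M=\max\{3,L\}$.

Put $\lambda=T\log L/\log K$. Since $K\ge\max\{T,L,8\}$, we have $m+1\le4\log K/\log L$, and so $k\ge\lambda/4-2$. The condition $\lambda\ge C\log(2p)$ gives $D/p\ge2^{\lambda/8}$. By (16),
$$A\ge2^{p\lambda/32}\ge e^{p\lambda/50}\ge64.$$
Lemma D.1 now gives $R_K\ge K\epsilon/4$, which implies (4).

(b) Take $K=\lfloor\exp(\frac1{10}\sqrt{pT\log L})\rfloor$. For large $T$, the conditions of (a) hold and $A\ge K^2\ge16KT$. Hence $\epsilon=1/2$. After $K$ episodes, the expected suboptimality is still at least $1/8$. □

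**Theorem 3.5 (Restated).** *For $p\ge2$ and large $T$, system (5) has an initial state for which $K_{1/10}\ge\exp(\frac1{10}\sqrt{pT})$.*

*Proof.* Let $m$ be an even integer within $1$ of $\sqrt{pT}$. Start from
$$z_0=0,\qquad\nu=\pi/m,\qquad\tau_0=\pi/2-(T-1)\pi/m,$$
with $q_0$ chosen below. Then $z_1=q_0\langle\theta,w\rangle^2$.

The linear coefficient in (5) cycles through $\lambda_i=64\sin^2(\pi i/m)$, and equals $\lambda_{m/2}$ at time $T-1$. Let $t_1<\dots<t_k$ be the times in $[1,T-1]$ at which it vanishes. Then $k\ge T/m-2$.

For $t\ge1$ we have $z_t=\psi_t(z_1)$, where $\psi_t$ is a nonzero polynomial with nonnegative coefficients and no constant term. For $t>t_k$, it is divisible by $z_1^{2^k}$. Choose $q_0>0$ with $\psi_T(q_0)=1/2$, and put $\bar z_t=\psi_t(q_0)$ and $D=2^{k+1}$. Then
$$0\le z_t\le\bar z_t\quad(t\ge1),\qquad z_t\le\bar z_t\,|\langle\theta,w\rangle|^D\quad(t>t_k). \tag{17}$$

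We need two estimates on the coefficients. First, the identity $\prod_{i=1}^{m-1}\sin(\pi i/m)=m2^{1-m}$ gives
$$\prod_{i=1}^{m-1}\lambda_i=m^216^{m-1}\ge4^m,\qquad\prod_{i=1}^{m/2}\lambda_i=8m4^{m-1}\ge4^m. \tag{18}$$
Second, $\lambda_i\ge(16i/m)^2$ for $i\le m/2$. So for $j\le m/2$,
$$\prod_{i=1}^j\lambda_i\ge\big(j!\,(16/m)^j\big)^2\ge e^{-m/8}.$$
The factors below $1$ lie symmetrically at the two ends of $\lambda_1,\dots,\lambda_{m-1}$. Hence every subproduct of this list is at least $e^{-m/4}$.

At each time $t_j$ the value $\bar z_t$ is squared. At every other time $t\ge1$, it is multiplied by at least the linear coefficient. Starting from $\bar z_T=1/2$ and working backward with (18), we get $\bar z_{t_j}\le2^{-m}$ for all $j$. The subproduct bound then gives
$$\bar z_t\le e^{m/4}2^{-m}\le(2/3)^m\qquad(1\le t\le t_k).$$
After time $t_k$, the coefficients increase and have product at least $1$. Every product of the last few is thus at least $1$, so $\bar z_t\le1/2$ for $t>t_k$.

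Assumption 3.1 therefore holds on $X=[0,1]\times\mathbb R\times[0,\pi]\times[0,1]$ with absolute constants. By (17), the trajectory conditions of Lemma D.1 hold with $\epsilon=1/2$ and $\delta=(2/3)^m$.

For large $T$, we have $\delta^{-2}\ge e^{0.8\sqrt{pT}}$, and (16) gives $A\ge e^{0.17\sqrt{pT}}$. Lemma D.1 then applies with $K=\lfloor e^{\sqrt{pT}/10}\rfloor$. □

**Theorem 3.8(b) (Restated).** *For large $T$, some problem of the form (6) with $n=2$ and $n_u=1$ has $K_{1/10}\ge\exp(cT/\log T)$.*

*Proof.* Let $p$ be an odd integer within $1$ of $T/(2\log_2T)$. Set $\delta=4^{-p}$, $k=\lceil\log_2p\rceil$ and $D=2^k$.

The state is $(z,\tau)$, starts at zero, and has $\tau_{t+1}=\tau_t+2\pi/p$. The policy $\theta\in\mathbb B^p$ plays $u_t=\arcsin\theta_{t+1}$ for $t<p$, and $u_t=0$ afterward.

For a unit vector $w$, let $\phi_w$ be the real trigonometric polynomial of degree at most $(p-1)/2$ with $\phi_w(2\pi t/p)=w_{t+1}$ for $0\le t<p$. Its complex Fourier coefficients have modulus at most $1$. Define
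$$g(z,\tau,u)=\big(\delta\,\phi_w(\tau)\sin u,\ 0\big).$$
On the unit strip, $\|g\|\le2pe^{p/2}4^{-p}\le1$.

The known maps $f_t$ act on $z$ in three stages.

1. They are the identity for $t<p$. Hence $z_p=\delta\langle\theta,w\rangle$, and $|z_t|\le\delta$ for $t\le p$.
2. They run $k$ rounds, each consisting of $z\mapsto\sin^2z$ followed by $p$ steps $z\mapsto4z$.
3. In the remaining steps, they multiply by equal factors with product $1/(2\delta)$.

For large $T$ we have $(k+2)(p+1)\le T$, so the factors in the last stage lie in $[1,4]$. Thus Assumption 3.7 holds with an absolute constant $M_0$.

For $|y|\le1$, a round maps $\delta y$ to $\delta y'$ with $(1-\delta^2)y^2\le y'\le y^2$. Hence $0\le z_T\le\frac12|\langle\theta,w\rangle|^D$. When $\theta=w$, we have $z_T\ge\frac12(1-\delta^2)^D\ge\frac14$.

Since $D\ge p$, (16) gives $A\ge2^{p/4}$. Lemma D.1 applies with $\epsilon=1/2$ and $K=\lfloor2^{p/4}/(16T)\rfloor$, which is at least $\exp(cT/\log T)$ for large $T$. □

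**Proposition 3.9 (Restated).** *With only $j$ bounded derivatives, $K_{1/10}\ge\exp\big(\frac{pT\log L}{5(j+1)}\big)$ is possible for all large $T$.*

*Proof.* Let $\eta=(2L^{T-1})^{-1/(j+1)}$, and define
$$z_1=\big(\langle\theta,w\rangle-1+\eta\big)_+^{\,j+1},\qquad z_{t+1}=Lz_t\quad(t\ge1).$$
These maps are $C^j$, with derivatives of orders $1,\dots,j$ bounded on $\mathbb R\times\mathbb B^p$ independently of $T$.

Put $D=\lfloor1/\eta\rfloor$. Bernoulli's inequality gives $(1-(1-y)/\eta)_+\le|y|^D$ for $|y|\le1$. Hence
$$0\le z_t\le z_T\le\tfrac12|\langle\theta,w\rangle|^D,$$
and $z_T=1/2$ when $\theta=w$.

By (16), $A\ge(p\eta)^{-p/4}$. Apply Lemma D.1 with $\delta=0$, $\epsilon=1/2$ and $K=\lfloor A/(16T)\rfloor$. For large $T$, this $K$ exceeds the stated bound. □
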